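# One Tangent Line: The Limits of the Aubin Criterion in Hilbert Space

Claude

*Autonomous unpublished manuscript*

The Aubin criterion characterizes metric regularity of a mapping $F:X\rightrightarrows Y$ through surjectivity of its graphical derivatives when $X$ is finite dimensional. We show that, when $X$ is an infinite-dimensional Hilbert space and $Y$ is a separable Banach space, there is a globally metrically regular mapping with closed graph and compact inverse images whose graph has at most one tangent line at each point. Thus, already for $Y=\mathbb{R}^2$, the graphical derivative and its convexification can fail to be surjective everywhere. The same holds whenever some bounded linear operator from $\ell^2$ to $X$ is not compact. The Hilbert space example is optimal: for reflexive $X$, metric regularity and local closedness of the graph force a tangent line over any prescribed direction of $Y$ at a locally dense set of points. This property characterizes reflexivity.

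*Keywords:* Metric regularity, graphical derivative, Aubin criterion, tangent cone, reflexivity, play operator

*2020 Mathematics Subject Classification:* 49J53, 49J52, 46B10

## 1. Introduction

This paper is about the tangent vectors that metric regularity forces a graph to have. All spaces are real Banach spaces, $\mathbb{B}$ is the closed unit ball, and a *line* is a one-dimensional linear subspace. We write $d(x,A)$ for the distance to a set, with $d(x,\emptyset)=\infty$, and $d(A,A')=\inf_{x\in A}d(x,A')$. The Euclidean norm of $\mathbb{R}^2$ is $|\cdot|$, and $n^\perp$ is the vector $n\in\mathbb{R}^2$ rotated through a right angle.

**Definition 1.1.** A mapping $F:X\rightrightarrows Y$ is *metrically regular* at $\bar x$ for $\bar y\in F(\bar x)$ if, for some $\kappa<\infty$,
$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\tag{1}$$
for all $(x,y)$ near $(\bar x,\bar y)$. The infimum of such $\kappa$ is $\operatorname{reg}F(\bar x|\bar y)$. If (1) holds on all of $X\times Y$, then $F$ is *globally metrically regular*.

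The tangent (contingent) cone $T_M(p)$ consists of the norm limits of sequences $(p_\nu-p)/h_\nu$ with $p_\nu\in M$ and $h_\nu\downarrow0$. The graphical derivative $DF(x|y)$ has graph $T_{\operatorname{gph}F}(x,y)$, and $D^{\star\star}F(x|y)$ has as its graph the closed convex hull of this cone. The inner norm $\|H^{-1}\|^-=\sup_{v\in\mathbb{B}}d(0,H^{-1}(v))$ of a positively homogeneous mapping can be finite only if $H$ is surjective.

Building on work of Aubin and Frankowska [3], Dontchev, Quincampoix and Zlateva [8] proved that, for mappings with locally closed graph,
$$\operatorname{reg}F(\bar x|\bar y)\le\limsup_{\operatorname{gph}F\ni(x,y)\to(\bar x,\bar y)}\|DF(x|y)^{-1}\|^-.\tag{2}$$
They showed that equality holds if $\dim X<\infty$, and that $D^{\star\star}F$ may replace $DF$ if also $\dim Y<\infty$.

Equality in (2) is known to fail in infinite dimensions. A single sequence of bad points is enough for that, so one may still hope for a converse at most points, or at least at some point. Our main result excludes every such converse in Hilbert space, even for two equations with compact solution sets.

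**Theorem 1.2.** *Let $X$ be a Banach space for which there is a noncompact bounded linear operator $\ell^2\to X$, and let $Y$ be a separable Banach space. There is a mapping $F:X\rightrightarrows Y$ with closed graph such that:*

*(i) $F^{-1}(y)$ is nonempty and compact for every $y\in Y$;*

*(ii) $F$ is globally metrically regular with $\kappa=1$;*

*(iii) $T_{\operatorname{gph}F}(x,y)$ is contained in a line for every $(x,y)\in\operatorname{gph}F$.*

*In particular, if $\dim Y\ge2$, then*
$$\|DF(x|y)^{-1}\|^-=\|D^{\star\star}F(x|y)^{-1}\|^-=\infty\quad\text{for all }(x,y)\in\operatorname{gph}F.$$

The assumption on $X$ holds for infinite-dimensional Hilbert spaces, for all $L^p[0,1]$, and for $\ell^p$ with $p\ge2$. We make no claim about whether it is necessary. The next theorem shows that, in reflexive spaces, the line in (iii) cannot be reduced even to a half-line when $Y\neq\{0\}$.

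**Theorem 1.3.** *(a) Let $X$ be reflexive and $Y$ a Banach space. Let $F:X\rightrightarrows Y$ have locally closed graph at $(\bar x,\bar y)$, with $\operatorname{reg}F(\bar x|\bar y)<\kappa<\infty$. Then $(\bar x,\bar y)$ has an open neighborhood $W$ with the following property. For every $v\in Y$, the points $(x,y)\in\operatorname{gph}F\cap W$ at which*
$$\pm(u,v)\in T_{\operatorname{gph}F}(x,y)\quad\text{for some }u\text{ with }\|u\|\le\kappa\|v\|$$
*are dense in $\operatorname{gph}F\cap W$.*

*(b) If $X$ is not reflexive, there is a globally metrically regular $F:X\rightrightarrows\mathbb{R}$ with nonempty closed graph whose tangent cone is $\{0\}$ at every point.*

In Hilbert space, then, each direction of $Y$ passes the test in (2) on a dense set. Yet the dense sets belonging to any two independent directions may be disjoint.

The standard Hilbert space example against equality in (2) is $F(x)=[\inf_kx_k,\infty)$ on $\ell^2$; see Klatte and Kummer [13], and [11, Section 5] for further discussion. Its derivative is degenerate at certain points but surjective on a dense open subset of the graph. Closest in spirit to Theorem 1.2 is the work of Johnson, Lindenstrauss, Preiss and Schechtman [12]. They used metric trees to construct Lipschitz quotient maps with degenerate Gâteaux derivatives. Their domain spaces contain $\ell^1$ and so are not reflexive.

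For $X=\ell^2$ and $Y=\mathbb{R}^2$, the mapping in Theorem 1.2 cannot be a Lipschitz function defined on all of $X$. Such a function has points of Fréchet differentiability [16], and regularity makes the derivative surjective there. Exact criteria are available through other objects, such as Frankowska's contingent variations [10] and, in Asplund spaces, Fréchet coderivatives [17].

Section 2 contains the main construction, which is planar. Theorems 1.2 and 1.3 are proved in Sections 3 and 4, and Section 5 gives two applications.

In Section 4 we use the Fréchet normal cone $\hat N_M(p)$. It consists of the continuous linear functionals $\xi$ with $\langle\xi,q-p\rangle\le o(\|q-p\|)$ for $q\in M$. We also need the multidirectional mean value inequality of Clarke and Ledyaev [7], in the form given in [5, Theorem 3.6.1]. Reflexive spaces have equivalent Fréchet smooth norms, and for an indicator function the inequality gives the following.

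**Theorem 1.4.** *Let $M$ be a closed subset of a reflexive space, let $p\in M$, and let $D$ be a nonempty closed bounded convex set with $d(D,M)>0$. For every $\varepsilon>0$ there are $q\in M$ within distance $\varepsilon$ of $\operatorname{co}(\{p\}\cup D)$ and $\xi\in\hat N_M(q)$ such that $\inf_{z\in D}\langle\xi,z-p\rangle>0$.*

## 2. A construction in the plane

We allow $\ell^2$ and $c_0$ to be indexed by any countably infinite set. Call $S:Y\rightrightarrows\ell^2$ *admissible* if its values are nonempty compact subsets of $\mathbb{B}$ and
$$S(y)\subset S(y')+\|y-y'\|\mathbb{B}\quad\text{for all }y,y'\in Y.$$
Let $T^0_S(y,s)$ be the tangent cone to $\operatorname{gph}S$ regarded as a subset of $Y\times c_0$. Working with this weaker norm will let us pass from $\ell^2$ to other spaces.

**Theorem 2.1.** *There is an admissible $S:\mathbb{R}^2\rightrightarrows\ell^2$ such that, for every $(y,s)\in\operatorname{gph}S$, the projection of $T_S^0(y,s)$ on $\mathbb{R}^2$ is contained in a line.*

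The idea is to let $y$ pull an infinite chain of points, each attached to the next by a leash and confined to a network of segments. A point can move only nearly parallel to its leash. This forces every tangent direction to be, up to sign, a cluster point of the leash directions. Additional coordinates then rule out two independent tangent directions.

The first lemma describes one link of the chain. It is a discretization of the play operator from the theory of hysteresis [14].

Fix an integer $m\ge20$. Put $E=\{e\in\mathbb{Z}^2:\max(|e_1|,|e_2|)=m\}$ and $\theta_e=e/|e|$. Then $m\le|e|\le\sqrt2m$ for $e\in E$, and every unit vector is within $1/m$ of some $\theta_e$. Let $\mathbf 1_a$, $a\in\mathbb{Z}^2$, be the unit vectors of $\ell^2(\mathbb{Z}^2)$. For finitely supported $\mu$, put $z(\mu)=\sum_a\mu(a)a$.

Let $R_m$ be the set of pairs $(\mu,y)$ with $|y-z(\mu)|\le m^2$ for which either $\mu=\mathbf 1_a$ for some $a$, or
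$$\mu=(1-t)\mathbf 1_a+t\mathbf 1_{a+e},\qquad|y-a-m^2\theta_e|\le m+2t|e|\tag{3}$$
for some $a\in\mathbb{Z}^2$, $e\in E$ and $t\in[0,1]$. To such a pair we attach the vector $n=(y-z(\mu))/m^2\in\mathbb{B}$. Whenever (3) holds,
$$|n-\theta_e|\le(m+3|e|)/m^2\le6/m.\tag{4}$$
We write $Q(n)w=w-\langle n,w\rangle n$.

**Lemma 2.2.** *(a) For each nonempty compact $K\subset\mathbb{R}^2$, the set $\{(\mu,y)\in R_m:y\in K\}$ is nonempty and compact.*

*(b) For $(\mu,y)\in R_m$ and $v\in\mathbb{R}^2$ there is a finitely supported $\dot\mu$ such that $(\mu+h\dot\mu,y+hv)\in R_m$ for all small $h\ge0$ and, with $w=z(\dot\mu)$,*
$$|w|^2+\tfrac13|v-w|^2\le(1+40/m)^2|v|^2,\qquad\|\dot\mu\|_2\le2|w|/m.$$

*(c) If $(\mu,y),(\mu',y')\in R_m$ satisfy $\|\mu'-\mu\|_\infty<1/2$ and $|n'-n|\le1/m$, then*
$$|Q(n)(z(\mu')-z(\mu))|\le40\|\mu'-\mu\|_\infty.$$

**Proof.** (a) The set is a finite union of compact sets. It contains $(\mathbf 1_a,y)$ when $y\in K$ and $a$ is a lattice point nearest to $y$.

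(b) If $v=0$, or if $\mu=\mathbf 1_a$ and $|n|<1$, take $\dot\mu=0$. In every other case (3) holds with some $t<1$. This is clear if $\mu$ has two points in its support. If $\mu=\mathbf 1_a$ and $|n|=1$, take $t=0$ and $e$ with $|n-\theta_e|\le1/m$.

Write $\theta=\theta_e$ and set
$$s_0=\max\{|v|/2,\langle v,\theta\rangle\},\qquad s=s_0+20|v|/m,\qquad\dot\mu=s(\mathbf 1_{a+e}-\mathbf 1_a)/|e|.$$
Then $w=s\theta$, $|v-w|\le3|v|$ and $\|\dot\mu\|_2\le2|w|/m$.

After a step of length $h$, the right side of the inequality in (3) has grown by $2hs\ge h|v|$. So (3) persists for small $h$. By (4),
$$\langle v-w,n\rangle\le\langle v-w,\theta\rangle+6|v-w|/m\le-20|v|/m+18|v|/m<0.$$
So the constraint $|y-z(\mu)|\le m^2$ persists as well.

For either value of $s_0$ we have $s_0^2+\frac13|v-s_0\theta|^2\le|v|^2$. For $s_0=|v|/2$ this follows from $\frac14+\frac13\cdot\frac94=1$, and for $s_0=\langle v,\theta\rangle$ it follows from orthogonality. Replacing $s_0$ by $s$ increases the square root of the left side by at most $2(s-s_0)=40|v|/m$.

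(c) Choose $c\in\mathbb{Z}^2$ with $\mu(c)\ge1/2$. Then $\mu'(c)>0$, and the sum
$$z(\mu')-z(\mu)=\sum_{b\ne c}(\mu'(b)-\mu(b))(b-c)$$
has at most two nonzero terms. In each of them $b-c=\pm e$, where $e$ occurs in a representation (3) of one of the two pairs. Hence $|\theta_e-n|\le7/m$, and
$$|Q(n)\theta_e|\le|\theta_e-n|+|1-\langle n,\theta_e\rangle|\le14/m.$$
Therefore $|Q(n)e|\le20$, which proves (c). □

The second lemma builds a counter that moves to new coordinates when a sequence keeps alternating between two directions. Its telescoping form is borrowed from constructions of nondifferentiable Lipschitz functions going back to Zahorski [18].

For a basis $a,b$ of $\mathbb{R}^2$ with dual basis $\alpha,\beta$, put
$$U=\{n\in\mathbb{B}:|n|>\tfrac34,\ |\beta(n)|<\tfrac14|\alpha(n)|\},\qquad V=\{n\in\mathbb{B}:|n|>\tfrac34,\ |\alpha(n)|<\tfrac14|\beta(n)|\}.$$

**Lemma 2.3.** *There are a constant $C$ and linear operators $A_k=A_k(n_1,\dots,n_{k-1}):\mathbb{R}^2\to\ell^2$, with $A_1=0$ and each $A_k$ Lipschitz on $\mathbb{B}^{k-1}$, such that the following hold for every sequence $(n_k)$ in $\mathbb{B}$.*

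*(a) $\|A_k\|\le C$, and $(A_kv)(i)=0$ for $i\ge k$.*

*(b) $(A_{k+1}-A_k)v=\langle n_k^\perp,v\rangle g_k$, where $g_k(i)=0$ for $i>k$ and*
$$\sup_k\sum_i|g_k(i)|\le C,\qquad\sup_i\sum_k|g_k(i)|\le C.$$

*(c) If $(n_k)$ visits both $U$ and $V$ infinitely often, then for every $v$ and $l$,*
$$\liminf_{k\to\infty}\ \sup_{i\ge l}|(A_kv)(i)|\ge|\alpha(v)|/2.$$

**Proof.** Choose a Lipschitz function $\varphi:\mathbb{B}\to[0,1]$ that equals $1$ on $U$ and vanishes outside $\{|n|\ge\frac12,\ |\beta(n)|\le\frac12|\alpha(n)|\}$. Choose $\psi$ in the same way for $V$, with $\alpha$ and $\beta$ interchanged. Then $\varphi\psi=0$.

For a linear functional $r$ on $\mathbb{R}^2$, put $\|r\|=|r(a)|+|r(b)|$ and
$$G(n)r=\varphi(n)r(b)\Big(\beta-\frac{\beta(n)}{\alpha(n)}\alpha\Big)+\psi(n)r(a)\Big(\alpha-\frac{\alpha(n)}{\beta(n)}\beta\Big),$$
where a term is zero if its cutoff is zero. The map $G$ is Lipschitz, and the functional $G(n)r$ vanishes at $n$.

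For $\chi\in[0,1]$ and $r'=r-\chi G(n)r$, we have
$$\|r'-r\|\le3(\|r\|-\|r'\|).\tag{5}$$
Indeed, suppose $\psi(n)=0$ and put $\tau=\chi\varphi(n)|r(b)|$. Then $r(b)$ moves toward zero by $\tau$, while $r(a)$ changes by at most $\tau/2$. The case $\varphi(n)=0$ is symmetric.

Set $r^0_k=0$ for all $k$, and for $i\ge1$ define
$$r_1^i=\alpha,\qquad r^i_{k+1}=r^i_k-\chi_k^iG(n_k)r_k^i,\qquad\chi_k^i=\max\{0,\,1-2^i\|r_k^{i-1}\|\}.$$
Put $(A_kv)(i)=(r_k^{i+1}-r_k^i)(v)$ for $i\ge1$. Induction on $k$ gives $r_k^i=\alpha$ for $i\ge k$. Thus $A_k$ has the support stated in (a). It is Lipschitz, since it is formed by finitely many operations on bounded Lipschitz functions. By (5), $\|r_k^i\|$ is nonincreasing in $k$, and
$$\sum_k\|r_{k+1}^i-r_k^i\|\le3.\tag{6}$$

Let $i(k)$ be the least $i\ge1$ with $\|r_k^i\|\ge2^{-i-1}$. By monotonicity, $\chi_{k'}^{i(k)+1}=0$ for all $k'\le k$. Induction on $i$ then gives $r_{k'}^i=\alpha$ for all $i>i(k)$ and $k'\le k$. Consequently
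$$\sum_{i\ge1}\|r_k^{i+1}-r_k^i\|\le1+2\sum_{i=1}^{i(k)}\|r_k^i\|\le4,\tag{7}$$
which completes (a).

The $i$th coordinate of $A_{k+1}-A_k$ is a functional that vanishes at $n_k$, and it is zero if $|n_k|<1/2$. So it equals $g_k(i)\langle n_k^\perp,\cdot\rangle$, with $|g_k(i)|$ at most a fixed multiple of its norm. Now (6) and (7) give (b).

Under the assumption of (c), we show by induction on $i$ that $r_k^i\to0$. If $r_k^{i-1}\to0$, then $\chi_k^i\to1$. By (6), $r_k^i$ converges to some $r$, and $G(n_k)r_k^i\to0$. The visits to $U$ give $r(b)=0$, and the visits to $V$ give $r(a)=0$.

It follows that $i(k)\to\infty$. The coordinates of $A_kv$ numbered $i(k)-1$ and $i(k)$ have sum $\alpha(v)-r_k^{i(k)-1}(v)$, which tends to $\alpha(v)$. This proves (c). □

**Proof of Theorem 2.1.** Enumerate the bases of $\mathbb{R}^2$ consisting of rational vectors by $j=1,2,\dots$. Let $A_k^j$ be the corresponding operators from Lemma 2.3. Let $L_k^j$ be their Lipschitz constants for the maximum metric on $\mathbb{B}^{k-1}$.

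Put $m_k=40\cdot4^k$. Starting with $\rho_1=1/2$ and writing $\sigma_k=\rho_k/m_k^2$, choose positive numbers $\rho_k$ such that
$$\rho_{k+1}\le2^{-k-2}\sigma_k,\qquad L^j_{k+1}\rho_{k+1}\le2^{-k-1}\rho_k\quad(j\le k).\tag{8}$$

A *chain* is a sequence $(\mu_k)_{k\ge1}$ such that, with $y_{k-1}=\sigma_kz(\mu_k)$,
$$(\mu_k,y_k/\sigma_k)\in R_{m_k}\quad\text{for all }k\ge1.$$
Put
$$d_k=y_k-y_{k-1},\qquad n_k=d_k/\rho_k,\qquad\lambda_k=2^k\sigma_k\mu_k.$$
Then $n_k$ is the vector attached to the $k$th pair, and $|d_k|,\|\lambda_k\|_2\le\rho_k$. The point $y=\lim y_k$ is the *end* of the chain.

We identify the chain with $\omega=(d_k,\lambda_k)_{k\ge1}\in\ell^2$. For such vectors we use $\|\omega\|_\infty=\sup_k\max\{|d_k|,\|\lambda_k\|_\infty\}$, which is equivalent to the $c_0$ norm. Let $S_0(y)$ be the set of chains with end $y$.

*Step 1. The values of $S_0$ are nonempty and compact, and $S_0(y)\subset S_0(y')+3|y-y'|\mathbb{B}$.*

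Let $S^N(y)$ be the set of finite chains $(d_k,\lambda_k)_{k\le N}$, defined in the same way with $y_N=y$. By Lemma 2.2(a), these sets are nonempty, and the part of $\operatorname{gph}S^N$ over a compact set is compact.

Take $\omega\in S^N(y)$ and $v\in\mathbb{R}^2$, and put $v_N=v$. For $k=N,\dots,1$, apply Lemma 2.2(b) to $(\mu_k,y_k/\sigma_k)$ and $v_k/\sigma_k$, and put $v_{k-1}=\sigma_kz(\dot\mu_k)$. With $\dot\lambda_k=2^k\sigma_k\dot\mu_k$ we obtain
$$|v_{k-1}|^2+\tfrac13|v_k-v_{k-1}|^2\le(1+4^{-k})^2|v_k|^2,\qquad\|\dot\lambda_k\|_2\le2^{-k}|v_{k-1}|.$$
Since $\prod_k(1+4^{-k})^2<2$, iteration gives $|v_k|^2\le2|v|^2$ and $\sum_k|v_k-v_{k-1}|^2\le6|v|^2$. So $\dot\omega=(v_k-v_{k-1},\dot\lambda_k)_{k\le N}$ satisfies
$$\|\dot\omega\|_2\le3|v|,\qquad\omega+h\dot\omega\in S^N(y+hv)\quad\text{for small }h\ge0.$$

The set of $t\in[0,1]$ with $d(\omega,S^N(y+tv))\le3t|v|$ is closed and contains $0$. By what we have just shown, its maximum cannot be less than $1$. This proves the Lipschitz estimate for $S^N$.

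In any finite or infinite chain, $y_k$ is within $\sum_{i>k}\rho_i$ of the end. By Lemma 2.2(a) and a diagonal argument, a sequence of elements of $S^N(y')$ with $N\to\infty$ therefore has a subsequence converging coordinatewise to an element of $S_0(y')$. In particular, $S_0(y')\ne\emptyset$. The same argument and the uniform bounds on $d_k,\lambda_k$ show that $S_0(y')$ is compact.

Finally, the $N$th truncation of $\omega\in S_0(y)$ is within $3|y_N-y'|$ of an element of $S^N(y')$. Passing to a coordinatewise limit and using Fatou's lemma gives the required inclusion.

*Step 2. Comparison of two chains.*

Let $\omega\ne\omega'$ be chains, and let $\Delta$ denote a primed quantity minus the unprimed one. Put
$$\delta=\max\{|\Delta y|,\|\Delta\omega\|_\infty\},\qquad N=\min\{k\ge1:\sigma_k\le\delta\}.$$
For $k<N$ we have $\|\Delta\mu_k\|_\infty\le2^{-k}\delta/\sigma_k<1/2$ and $|\Delta n_k|\le\sigma_k/\rho_k\le1/m_k$. Lemma 2.2(c) yields
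$$|Q(n_k)\Delta y_{k-1}|\le40\cdot2^{-k}\delta\qquad(k<N).\tag{9}$$
By (8), we also have
$$\sum_{k>N}|\Delta d_k|\le2\sum_{k>N}\rho_k\le2^{-N}\delta.\tag{10}$$

For each $j$, define
$$\Xi^j(\omega)=\sum_kA_k^j(n_1,\dots,n_{k-1})\,d_k\in\ell^2.$$
We claim that there is a constant $C_j>0$, independent of the chains, such that $\|\Xi^j\|_2\le C_j$,
$$\|\Delta\Xi^j\|_2\le C_j(|\Delta y|+\|\Delta\omega\|_2),\tag{11}$$
and, for every $l$,
$$\sup_{i\ge l}|(\Delta\Xi^j-A_N^j\Delta y)(i)|\le C_j\Big(\sup_{k\ge l}|\Delta d_k|+(2^{-l}+2^{-N})\delta\Big).\tag{12}$$
Here $A_N^j$ is evaluated on the unprimed chain.

Boundedness follows from Lemma 2.3(a). For the other estimates, omit $j$ and put $t_k=\langle n_k^\perp,\Delta y_k\rangle$. Summation by parts, with $A_1=0$ and Lemma 2.3(b), gives
$$\Delta\Xi-A_N\Delta y=-\sum_{k<N}t_kg_k+\sum_{k>N}(A_k-A_N)\Delta d_k+\sum_{k\ge2}(A_k'-A_k)d_k'.$$
We estimate the three sums in turn, with implied constants depending only on $j$.

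Since $\langle n^\perp,w\rangle=\langle n^\perp,Q(n)w\rangle$, (9) gives $|t_k|\le|\Delta d_k|+40\cdot2^{-k}\delta$ for $k<N$. The matrix $(g_k(i))$ has bounded absolute row and column sums, so it is bounded on $\ell^2$ by Schur's test. Hence the first sum has norm $O(\|\Delta\omega\|_2+\delta)$. Its coordinates with $i\ge l$ involve only $k\ge l$, so they are $O(\sup_{k\ge l}|\Delta d_k|+2^{-l}\delta)$.

The second sum has norm $O(2^{-N}\delta)$ by (10).

By (8), the $k$th term of the third sum has norm at most $L_k\rho_k\delta/\rho_{k-1}=O(2^{-k}\delta)$. If $k\le l$, its coordinates with $i\ge l$ vanish. These bounds prove (11) and (12).

Now put
$$S(y)=c\,\Big\{\big(\omega,(2^{-j}C_j^{-1}\Xi^j(\omega))_{j\ge1}\big):\omega\in S_0(y)\Big\}.$$
By Step 1 and (11), $S$ is admissible if the constant $c>0$ is small enough.

*Step 3. Tangent directions are cluster points of $(\pm n_k)$.*

Fix a point of $\operatorname{gph}S$, with chain $\omega$. Let $v$ be a unit vector in the projection of $T_S^0$ at this point. There are chains $\omega'_\nu$ and numbers $h_\nu\downarrow0$ such that $\Delta y/h_\nu\to v$, while $\Delta\omega/h_\nu$ and every $\Delta\Xi^j/h_\nu$ converge in $c_0$. A convergent sequence in $c_0$ has uniformly small tails, so
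$$\lim_{l\to\infty}\sup_\nu\sup_{k\ge l}\frac{|\Delta d_k|}{h_\nu}=0,\qquad\lim_{l\to\infty}\sup_\nu\sup_{i\ge l}\frac{|\Delta\Xi^j(i)|}{h_\nu}=0.\tag{13}$$

For large $\nu$, the numbers from Step 2 satisfy $0<\delta_\nu=O(h_\nu)$. Hence $N=N_\nu\to\infty$. We have
$$\Delta y-\Delta y_{N-2}=\Delta d_{N-1}+\Delta d_N+\sum_{k>N}\Delta d_k,$$
so (10) and (13) give $\Delta y_{N-2}/h_\nu\to v$. Applying (9) with $k=N-1$, we get $Q(n_{N-1})v\to0$. Taking the scalar product with $v$ shows that $\langle n_{N-1},v\rangle^2\to1$. Since $|n_k|\le1$, either $v$ or $-v$ is a cluster point of $(n_k)$.

*Step 4. Two independent directions cannot occur.*

Suppose that the projection contains independent unit vectors $v$ and $\tilde v$. Choose a rational basis, with index $j$, so close to $(v,\tilde v)$ that $\pm v\in U$ and $\pm\tilde v\in V$. In particular, $\alpha(v)\ne0$. The sets $U,V$ are relatively open in $\mathbb{B}$, so by Step 3 the sequence $(n_k)$ visits each of them infinitely often.

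Divide (12) by $h_\nu$ along the sequence belonging to $v$. The operators $A_k^j$ are uniformly bounded, so (13) gives
$$\lim_{l\to\infty}\limsup_{\nu\to\infty}\ \sup_{i\ge l}|(A^j_{N_\nu}v)(i)|=0.$$
This contradicts Lemma 2.3(c). □

## 3. Proof of Theorem 1.2

*Step 1. Theorem 2.1 holds with any separable Banach space $Y\neq\{0\}$ in place of $\mathbb{R}^2$.*

Choose functionals $f_i\in Y^*$ of norm at most $1/2$ that separate points. Enumerate the operators $(f_i,f_{i'}):Y\to\mathbb{R}^2$ as $P_1,P_2,\dots$. With $S$ from Theorem 2.1, the mapping
$$y\mapsto\prod_{j\ge1}2^{-j}S(P_jy)$$
is admissible.

If $v,\tilde v$ belong to the projection of one of its cones $T^0$, then $P_jv$ and $P_j\tilde v$ are dependent for every $j$. On any two-dimensional subspace of $Y$, some $P_j$ is injective. Hence $v$ and $\tilde v$ are dependent.

*Step 2. There is an admissible $\Sigma:Y\rightrightarrows\ell^2$ all of whose cones $T^0_\Sigma$ are contained in lines.*

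The case $Y=\{0\}$ is trivial. Otherwise put $Y_0=Y$ and $Y_j=Y_{j-1}\times c_0$, with the maximum norm. These spaces are separable. Let $\Sigma_j:Y_{j-1}\rightrightarrows\ell^2$ be given by Step 1, and define
$$\Sigma(y)=\{(s_j)_{j\ge1}:s_j\in2^{-j}\Sigma_j(y,s_1,\dots,s_{j-1})\text{ for all }j\}.$$

This is a nonempty subset of the unit ball of $\ell^2$. The part of $\operatorname{gph}\Sigma_j$ over a compact set is compact, and $\|s_j\|_2\le2^{-j}$. A diagonal argument therefore shows that $\Sigma(y)$ is compact. Given $(s_j)\in\Sigma(y)$ and $y'\in Y$, we can choose the components of $(s'_j)\in\Sigma(y')$ successively so that $\|s_j'-s_j\|_2\le2^{-j}\|y'-y\|$. Thus $\Sigma$ is admissible.

Let $(v,u_1,u_2,\dots)\in T_\Sigma^0(y,s)$. Then $((v,u_1,\dots,u_{j-1}),2^ju_j)$ belongs to $T^0_{\Sigma_j}$ at the corresponding point. By Step 1, the projection of $T_\Sigma^0(y,s)$ on each $Y_{j-1}$ lies in a line. Two independent vectors have independent projections on $Y_j$ for large $j$. So the whole cone lies in a line.

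*Step 3. Transfer to $X$.*

Let $J_0:\ell^2\to X$ be bounded and noncompact. The norms of its restrictions to closed subspaces of finite codimension are bounded away from zero, since otherwise it would be a limit of finite rank operators. So there is an orthonormal sequence whose image under $J_0$ is bounded away from zero. This image is weakly null. By the Bessaga–Pełczyński selection principle [1, Section 1.5], it has a basic subsequence $(e_i)$.

After rescaling, $Js=\sum_is(i)e_i$ defines an operator $J:\ell^2\to X$ of norm at most one. Let $X_0$ be the closed span of $(e_i)$. Since $\inf_i\|e_i\|>0$, the coefficient map $\Gamma:X_0\to c_0$ is bounded and injective. Moreover, $\Gamma Js=s$.

Define $F$ by $F^{-1}(y)=J\Sigma(y)$. Admissibility of $\Sigma$ gives (i), (ii) and closedness of the graph. If $(u,v)\in T_{\operatorname{gph}F}(Js,y)$, then $u\in X_0$ and $(v,\Gamma u)\in T_\Sigma^0(y,s)$. Since $\Gamma$ is injective, (iii) follows.

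Finally, the closed convex hull of a subset of a line lies in that line. Hence neither derivative is surjective when $\dim Y\ge2$. □

## 4. Proof of Theorem 1.3

Part (a) follows from a statement about sets. Its hypothesis is a tangency condition on a whole set of directions, of the kind studied by Cârjă, Necula and Vrabie [6]. The use of successively smaller slices is an idea from differentiability theory; see Lindenstrauss and Preiss [15].

**Proposition 4.1.** *Let $Z$ be reflexive, $M\subset Z$ closed, $O\subset Z$ open with $M\cap O\ne\emptyset$, and $K_0\subset Z$ closed, bounded and convex. Suppose that, for every $p\in M\cap O$, the set $p+hK_0$ meets $M$ for all sufficiently small $h>0$. Then there are $p\in M\cap O$ and $w\in K_0$ with $\pm w\in T_M(p)$.*

**Proof.** Let $L\subset K_0$ be closed and convex. Say that $p\in M$ *blocks* $L$ if some $\xi\in\hat N_M(p)$ satisfies $\xi\ge1$ on $L$. Every point of $M$ blocks the empty set. Say that $L$ is *free* in an open set $G$ if no point of $M\cap G$ blocks it. We use two facts.

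(A) If $p$ blocks $L\ne\emptyset$, then $d(p+hL,M)>0$ for all small $h>0$.

Indeed, otherwise there are $h\downarrow0$ and $q_h\in M\cap(p+hL+h^2\mathbb{B})$. Then $\|q_h-p\|=O(h)$ and $\langle\xi,q_h-p\rangle\ge h-\|\xi\|h^2$, contradicting $\xi\in\hat N_M(p)$. In particular, $K_0$ is free in $O$.

(B) If $L\neq\emptyset$ is free in $G$, $p\in M$, and $p+[0,h]L+\varepsilon\mathbb{B}\subset G$ for some $h,\varepsilon>0$, then $d(p+hL,M)=0$.

This follows from Theorem 1.4 with $D=p+hL$.

The next lemma produces secants whose two endpoints both block a given set.

**Lemma 4.2.** *Let $L\subset K\subset K_0$ be closed convex sets. Suppose that $K$ is free in $G$ and that $p\in M\cap G$ blocks $L$. For every $\varepsilon>0$ there are a point $q\in M\cap G$ blocking $L$, a number $h\in(0,\varepsilon)$ and a vector $w\in K\setminus L$ such that $\|q-p-hw\|\le\varepsilon h$.*

**Proof of Lemma 4.2.** Let $\xi\in\hat N_M(p)$ satisfy $\xi\ge1$ on $L$. Consider the open set
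$$G_\eta=\{p+h(w+z):0<h<\eta,\ w\in K,\ \|z\|<\eta\}.$$
Choose $\eta\in(0,\varepsilon)$ so small that $G_\eta\subset G$ and $\langle\xi,w\rangle<1$ whenever a point represented in this way belongs to $M$. This is possible because $\xi$ is a Fréchet normal and $K$ is bounded. It suffices to show that $L$ is not free in $G_\eta$.

Suppose that it is free, and fix $h\in(0,\eta/2)$. For small $\tau\in(0,\eta/2)$, fact (B) applied to $K$ gives a point
$$p'=p+\tau(w'+z')\in M,\qquad w'\in K,\quad\|z'\|<\eta/2.$$
Since $p'\in G_\eta$, the set $L$ is nonempty. Convexity of $K$ gives
$$p'+[0,h]L+\tfrac12\tau\eta\,\mathbb{B}\subset G_\eta.$$
By (B), $d(p'+hL,M)=0$. Letting $\tau\downarrow0$, we get $d(p+hL,M)=0$. Since $h$ can be arbitrarily small, this contradicts (A). □

We return to the proposition. Put $L_0=\emptyset$ and $O_1=O$. Suppose that $L_{k-1}\subset K_{k-1}$ are closed convex sets, that $K_{k-1}$ is free in $O_k$, and that $L_{k-1}$ is not.

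Consider the closed convex sets $K$ with $L_{k-1}\subset K\subset K_{k-1}$ that are free in $O_k$. The intersection of a totally ordered family of them is again free. Indeed, suppose that a normal $\xi$ at a point of $M\cap O_k$ satisfies $\xi\ge1$ on the intersection. By weak compactness, $K\cap\{\xi\le1/2\}$ is empty for some member $K$. Then $2\xi$ shows that $K$ is not free. Zorn's lemma thus gives a minimal set $K_k$, and $K_k\ne L_{k-1}$.

A weakly compact convex set is the closed convex hull of its strongly exposed points [4, Chapter 5]. So $K_k$ has a strongly exposed point outside $L_{k-1}$. Hence some open half-space cuts from $K_k$ a nonempty set $D_k$ that has diameter at most $2^{-k}$ and is disjoint from $L_{k-1}$. Put $L_k=K_k\setminus D_k$. By minimality, $L_k$ is not free in $O_k$.

Lemma 4.2 now gives points $p_k,q_k\in M\cap O_k$, both blocking $L_k$, such that
$$\|q_k-p_k-h_kw_k\|\le2^{-k}h_k,\qquad0<h_k<2^{-k},\quad w_k\in D_k.$$
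Let $O_{k+1}$ be an open ball of radius at most $2^{-k}h_k$ whose closure lies in $O_k$. Center it at $p_k$ if $k$ is odd and at $q_k$ if $k$ is even. Then $K_k$ is free in $O_{k+1}$ and $L_k$ is not, so the induction continues.

The centers converge to a point $p\in M\cap\bigcap_kO_k$. The sets $D_k=K_k\setminus L_k$ decrease, so $w_k$ converges to some $w\in K_0$. Along odd $k$ we have $(q_k-p)/h_k\to w$. Along even $k$ we have $(p_k-p)/h_k\to-w$. □

**Proof of Theorem 1.3.** (a) Choose $W$ so that $\operatorname{gph}F\cap\operatorname{cl}W$ is closed and (1) holds on $W$ with a constant smaller than $\kappa$. The case $v=0$ is trivial. Fix $v\ne0$ and $(x_0,y_0)\in\operatorname{gph}F\cap W$. In $Z=X\times\mathbb{R}$, put
$$M=\{(x,t):(x,y_0+tv)\in\operatorname{gph}F\cap\operatorname{cl}W\},\qquad K_0=\kappa\|v\|\mathbb{B}\times\{1\}.$$
By (1), Proposition 4.1 applies to every sufficiently small open neighborhood $O$ of $(x_0,0)$. It gives $(x,t)\in M\cap O$ and $\|u\|\le\kappa\|v\|$ with $\pm(u,1)\in T_M(x,t)$. Hence $\pm(u,v)\in T_{\operatorname{gph}F}(x,y_0+tv)$.

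(b) We use a closed subgroup of a type that goes back to Erdős [9]; see also [2]. Take $f\in X^*$ with $\|f\|=1$. The closed convex set $\{x:f(x)=1,\ \|x\|\le2\}$ contains a translate of a ball of the nonreflexive space $\ker f$. So it is not weakly compact. A bounded set that is bounded away from zero and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. We obtain a basic sequence $(e_k)$ with $f(e_k)=1$ and $\|e_k\|\le2$.

Let $G$ be the set of convergent sums $\sum_kt_ke_k$ with $t_k\in2^{-k}\mathbb{Z}$. The coefficient functionals are continuous, so $G$ is a closed additive subgroup of $X$. Put $F(x)=\{f(x)\}$ for $x\in G$, and $F(x)=\emptyset$ otherwise.

Every real $t$ can be written as $\sum_kt_k$ with $t_k\in2^{-k}\mathbb{Z}$ all of the same sign. Then $g=\sum_kt_ke_k\in G$ satisfies $f(g)=t$ and $\|g\|\le2|t|$. Hence (1) holds globally with $\kappa=2$.

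Let $(u,v)$ be tangent to $\operatorname{gph}F$. Then $u$ lies in the closed span of $(e_k)$. Each coefficient is locally constant on $G$, so all coefficients of $u$ vanish. Thus $u=0$ and $v=f(u)=0$. □

## 5. Applications

Consider first the constraint system
$$Ax=y,\qquad x\in C,\tag{14}$$
with $A$ linear and $C$ closed. In finite dimensions, the Aubin criterion shows that Lipschitz stability of (14) implies the constraint qualification $A\,T_C(x)=Y$. In Hilbert space this qualification can fail at every feasible point, for every right-hand side, even after convexification.

**Corollary 5.1.** *There are a set $C\subset\ell^2$ whose intersections with closed balls are compact, and a bounded linear operator $A:\ell^2\to\mathbb{R}^2$ with $A(C)=\mathbb{R}^2$, such that*
$$d(x,C\cap A^{-1}(y))\le\sqrt2\,|Ax-y|\quad\text{for all }x\in C,\ y\in\mathbb{R}^2,$$
*and every cone $T_C(x)$ is contained in a line. For each line $\Lambda\subset\mathbb{R}^2$, the points $x$ with $A\,T_C(x)=\Lambda$ are dense in $C$.*

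**Proof.** Take $F:\ell^2\rightrightarrows\mathbb{R}^2$ from Theorem 1.2, and identify $\ell^2\times\mathbb{R}^2$ with $\ell^2$. Let $C=\operatorname{gph}F$, and let $A$ be the projection on $\mathbb{R}^2$. Since $F^{-1}$ is Lipschitz with compact values, the part of $C$ over a compact set is compact. The estimate and the bound on the cones follow from Theorem 1.2(ii) and (iii). The density statement follows from Theorem 1.3(a). □

The second application shows that the solutions of such a stable system cannot be chosen in a Lipschitz way on any set of right-hand sides of positive area.

**Corollary 5.2.** *Let $F:\ell^2\rightrightarrows\mathbb{R}^2$ be as in Theorem 1.2. If $\Omega\subset\mathbb{R}^2$ and $s:\Omega\to\ell^2$ is a Lipschitz function with $s(y)\in F^{-1}(y)$ for all $y\in\Omega$, then $\Omega$ has Lebesgue measure zero.*

**Proof.** Extend $s$ to a Lipschitz function on $\mathbb{R}^2$ by Kirszbraun's theorem. Since $\operatorname{gph}F$ is closed, $s$ remains a selection on $\operatorname{cl}\Omega$. Lipschitz functions from $\mathbb{R}^2$ to $\ell^2$ are differentiable almost everywhere [4, Chapter 6].

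If $\operatorname{cl}\Omega$ had positive measure, $s$ would be differentiable at some density point $y$ of this set. The tangent cone to $\operatorname{cl}\Omega$ at $y$ is $\mathbb{R}^2$. Hence $(s'(y)v,v)\in T_{\operatorname{gph}F}(s(y),y)$ for every $v\in\mathbb{R}^2$, contradicting Theorem 1.2(iii). □
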